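# Typical-Case Lower Bounds for Conservative Policy Iteration in Zero-Sum POSGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative policy iteration (CPI) for zero-sum partially observable stochastic games (zs-POSGs) was proposed with a guarantee of convergence to Nash equilibrium. We show that, with exact backups, it fails on typical games from several families.

Consider games with no public observation, full-support private observations, and unrestricted history-dependent rewards. Suppose one player has at most as many policy parameters as the other before each stage, and fewer before the last stage. Fix any initial policy, exploration schedule, and non-summable step sizes, independently of the rewards. Then CPI with lexicographic tie-breaking fails to converge to equilibrium on almost every such game whose equilibrium is fully mixed before the last stage.

On random games without observations, with fixed horizon and $n$ against $n+1$ actions, its success probability is therefore $e^{-\Omega(n)}$. With $n$ actions each, non-Nash fixed points exist with probability $1-e^{-\Omega(n)}$.

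Finally, we study random two-stage games with binary actions, $Z$ public signals, and a small opening reward. From the uniform policy, with a full first step and a small exploration budget, CPI keeps a constant duality gap forever with probability $1-e^{-\Omega(Z)}$.

## 1 Introduction

Occupancy states allow a zs-POSG to be solved one stage at a time (Wiggers et al., 2016; Delage et al., 2023; Escudie et al., 2025). The resulting solvers store many continuation policies, which makes their backups expensive. Escudie et al. (2026) propose to store only one per player. Their algorithm, CPI, computes a max–min decision rule against the hyperplane of the current continuation. It then averages this rule into the policy, following Kakade & Langford (2002). Their Theorem 2 asserts almost sure convergence to equilibrium under Robbins–Monro step sizes and stochastic-approximation conditions, and is said to cover their Algorithm 1.

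Earlier work gives three reasons for caution.

- Re-solving a continuation game at a fixed belief can produce an exploitable policy (Burch et al., 2014; Kubíček et al., 2026), even a maximally exploitable one (Sokota et al., 2023).
- Coordinate ascent can stop at a kink of a concave function (Warga, 1963).
- Several policy-iteration schemes for Markov games have counterexamples (van der Wal, 1978; Condon, 1993; Badger et al., 2025).

These results use specially built instances, and they do not settle the behaviour of CPI. Averaging over re-solved continuations is sound in other algorithms (Brown et al., 2020). Escudie et al. (2026, Appendix C) also argue that the difficulty with fixed beliefs belongs to sequential games and spares simultaneous-move ones. One could therefore hope that CPI converges for generic rewards, for most random games, or under a better schedule.

We rule out these possibilities for broad classes of simultaneous-move games. Theorem 1 concerns structures without public observations in which one player has fewer parameters before the last stage. Among games whose equilibrium is fully mixed until that stage, each fixed schedule with non-summable steps succeeds only on a null set. Theorem 2 deduces an exponentially small success probability on random games with unequal action sets, and finds non-Nash fixed points for equal ones. Theorem 3 gives a constant gap on random two-stage games with public signals, for a class of schedules that includes $\alpha_k=1/(k+1)$ with small persistent exploration. In particular, the convergence claim for Algorithm 1 of Escudie et al. (2026) is false.

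The main proof does not compute any trajectory. It perturbs the rewards in a way that moves one player's equilibrium policy but leaves the other player's backups unchanged near equilibrium. Comparing games that a learner cannot distinguish is an idea of Hart & Mas-Colell (2003). Here both players know all the rewards, and the indistinguishability comes from the linear programs.

## 2 Preliminaries

We separate the information structure from the rewards.

**Definition 1.** A *structure* consists of a horizon $T\ge2$, finite action sets $\mathcal A^i_t$, finite private observation sets, and an observation kernel. There is no public observation, and the hidden state is the joint history. The kernel gives every pair of observations positive probability after every state and joint action. The structure is *blind* if all observation sets are singletons. A *game* on the structure assigns to each state and joint action a reward, paid by player 2 to player 1.

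Let $\mathcal H^i_t$ be the set of private histories at stage $t\in\{0,\dots,T-1\}$. A decision rule $\pi^i_t$ maps these histories to distributions over $\mathcal A^i_t$. We call the stage-0 rule the *opening*. The expected payoffs are $J_1=J$ and $J_2=-J$, and
$$\operatorname{gap}(\pi)=\max_{\sigma^1}J(\sigma^1,\pi^2)-\min_{\sigma^2}J(\pi^1,\sigma^2).$$

We use the sequence form (Koller et al., 1996). The *plan* $p$ of a policy $\pi^1$ has one coordinate for each $(h,a)\in\mathcal H^1_{T-1}\times\mathcal A^1_{T-1}$. This coordinate is the product of the player's action probabilities along $(h,a)$. Plans form a polytope $P$, and the plans $q$ of player 2 form a polytope $Q$. Then $J=p^\top Mq$ for a matrix $M$.

Because the kernel has full support, the linear map from rewards to $M$ is onto. We therefore identify a game with its matrix. "Almost every" refers to Lebesgue measure.

The *weight* $W_tp(h)$ of $h\in\mathcal H^1_t$ is the product of the player's action probabilities along $h$. It extends to a linear map through
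$$W_{T-1}p(h)=\sum_a p(h,a),\qquad W_tp(h)=\sum_aW_{t+1}p(haz),$$
where $z$ is a fixed observation. In particular, $W_0=1$ on $P$. We use the same notation for player 2.

**Definition 2.** Let $D^i_t=\sum_{s<t}|\mathcal H^i_s|(|\mathcal A^i_s|-1)$ count the policy parameters of player $i$ before stage $t$. A structure is *unbalanced* if $D^1_t\le D^2_t$ for all $t\le T-1$, with strict inequality at $t=T-1$. A game is *interior* if it has an equilibrium that is fully mixed at stages $0,\dots,T-2$.

For example, a structure is unbalanced if the observation sets agree and player 1 has fewer actions. For $T\ge3$, it is also unbalanced if the players share an action set of size at least two and player 1 has fewer observations.

### 2.1 Conservative policy iteration

The *backup* of player $i$ at stage $t$ and profile $\pi$ is the problem
$$\max_{\rho}\ \min_{\sigma_{t:T-1}}\ J_i\big((\pi^i_{<t},\rho,\pi^i_{>t}),\,(\pi^{-i}_{<t},\sigma_{t:T-1})\big).\tag{1}$$
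This is the local problem of Escudie et al. (2026, Section 4.1 and Theorem 6). The two objectives differ only by the rewards before stage $t$, which are constant. All backups in this paper are exact.

CPI maintains an averaged profile $\bar\pi^k$ and a played profile $\pi^k$, with $\pi^0=\bar\pi^0$. Iteration $k$ visits $t=T-1,\dots,0$. For each player it solves (1), using $\pi^k$ before stage $t$ and $\pi^{k+1}$ after stage $t$. Given the solution $\rho$, it sets
$$\bar\pi^{i,k+1}_t=(1-\alpha_k)\bar\pi^{i,k}_t+\alpha_k\rho,\qquad \pi^{i,k+1}_t=(1-\epsilon_k)\bar\pi^{i,k+1}_t+\epsilon_ku^{i,k}_t.\tag{2}$$

A *schedule* specifies $\pi^0$, the step sizes $\alpha_k\in[0,1]$, the exploration rates $\epsilon_k\in[0,1]$, and the exploration rules $u^{i,k}_t$. It is *non-summable* if $\sum_k\alpha_k=\infty$. Unless stated otherwise, CPI selects the lexicographically smallest solution of (1).

## 3 Tilted Games

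For a vector $c$, the *tilted game* $M_c$ has payoff
$$p^\top Mq+c\cdot q.$$
Since $W_0p=1$, this is again a game on the same structure. A tilt does not change the best responses of player 1. It does change the policy that player 1 needs in order to keep player 2 indifferent. Proofs are in Appendix A.

### 3.1 Equilibria under a tilt

**Proposition 1.** *For almost every interior game $M$, the following hold.*

1. *For small $c$, the game $M_c$ is interior and has a unique equilibrium. Its plans are $(\theta(c),q^*)$, where $\theta$ is affine and $q^*$ does not depend on $c$.*
2. *If the structure is unbalanced, there are non-zero vectors $d$ and $\gamma$ such that $\theta(c+s\gamma)=\theta(c)+sd$ and $W_{T-1}d=0$. Moreover, $\gamma(h,b)$ does not depend on the last action $b$.*

A tilt along $\gamma$ changes only the last equilibrium rule of player 1. Yet it merely adds a constant to the objective of that player's last backup. Information about the tilt must therefore reach this backup through the earlier rules.

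### 3.2 Rigidity of the backups

**Definition 3.** A game with a unique equilibrium $\pi^*$ is *rigid* if there are neighbourhoods $\mathcal V$ of $\pi^*$ and $\mathcal U$ of $0$ with the following property. For $\pi\in\mathcal V$ and $c\in\mathcal U$, each backup of player 2 in $M_c$ at $\pi$ has a unique solution, and this solution depends on neither $c$ nor $\pi^1$.

**Proposition 2.** *If $D^1_t\le D^2_t$ for all $t\le T-1$, then almost every interior game is rigid.*

Near equilibrium, player 2 therefore evolves without any feedback from player 1.

## 4 Generic Non-Convergence

**Theorem 1.** *Fix an unbalanced structure and a non-summable schedule. For almost every interior game, CPI with lexicographic tie-breaking satisfies*
$$\limsup_{k\to\infty}\operatorname{gap}(\pi^k)>0.$$

The proof is a counting argument. As the tilt varies, player 2 has finitely many possible trajectories up to any given iteration. On a convergent run, rigidity determines the rest of its trajectory. Convergent runs thus produce only countably many trajectories of player 2. Each of them can steer player 1 to the correct last rule for at most one tilt on a line parallel to $\gamma$.

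The theorem covers several natural repairs.

- The proof is unchanged if each player and stage has its own exploration rates and non-summable step sizes. It is also unchanged if all backups of iteration $k$ use $\pi^k$.
- By Fubini's theorem, the schedule may be random, provided it is independent of the game.
- In a blind structure, stages $1,\dots,T-1$ can be merged into one. The last backup then solves the whole continuation game exactly. The theorem still applies if player 1 has fewer opening actions.

The imbalance assumption cannot be dropped.

**Proposition 3.** *Consider a blind structure with $T=2$ and $n\ge2$ actions per player. There is a non-empty open set of interior games on which CPI converges to equilibrium for every non-summable schedule with fully mixed exploration rules and $0<\epsilon_k\to0$.*

## 5 Random Games

**Games without observations.** A *random blind game* has $n$ actions per stage for player 1 and $m$ for player 2. Rewards are paid at the last stage. They are independent across pairs of action sequences, with a common density that is symmetric about zero.

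**Theorem 2.** *Fix $T\ge2$ and $C>1$. There is $\kappa>0$ such that the following hold for a random blind game and all large $n$.*

1. *Let $n<m\le Cn$. For every non-summable schedule chosen independently of the game, CPI with lexicographic tie-breaking satisfies*
$$\mathbb P\big(\operatorname{gap}(\pi^k)\to0\big)\le e^{-\kappa n}.$$
2. *Let $m=n$. With probability at least $1-e^{-\kappa n}$, every neighbourhood of the equilibrium contains a non-Nash profile in which each rule is the unique solution of its backup. This profile is fully mixed before the last stage.*

The profiles in part 2 are fixed points of CPI without exploration, for all step sizes and tie-breaking rules. They reach every history, so the failure is not caused by missing coverage.

**Games with public signals.** The preceding results do not bound the size of the gap. We obtain such a bound in a second model.

A *random public game* has $T=2$. The actions are $a_0,a_1\in\{\pm1\}$ for player 1 and $b_0,b_1\in\{\pm1\}$ for player 2. The only observation is a public signal $z$, drawn uniformly from $\{1,\dots,Z\}$ between the two stages. The payoff is
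$$\beta a_0+R_z(a_0,a_1,b_0,b_1),$$
where the $16Z$ entries of $R$ are independent and uniform on $[-1,1]$. CPI is still given by (1) and (2).

**Theorem 3.** *For every sufficiently small $\beta>0$, there are $\delta,\kappa>0$, independent of $Z$, such that the following holds with probability at least $1-9e^{-\kappa Z}$. Every run of CPI with uniform initial policy, uniform exploration rules, and*
$$\alpha_0=1,\qquad \sup_k\epsilon_k\le\delta,\qquad\sum_k\alpha_k\epsilon_k\le\delta$$
*satisfies $\operatorname{gap}(\pi^k)\ge\kappa$ for all $k$. The same bound holds for every average of the iterates. Step sizes, exploration rates, and tie-breaking may depend on the game.*

For example, one may take $\alpha_k=1/(k+1)$ and $\epsilon_k=\delta/(2k+2)$. These steps satisfy the Robbins–Monro conditions, and the total exploration $\sum_k\epsilon_k$ is infinite.

**Take-home message.** Two mechanisms limit CPI. In unbalanced games, the last backup does not receive the information needed to choose among its solutions. In random public games, the fixed continuation creates a kink that holds the opening in place. Neither mechanism needs specially tuned rewards.

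## 6 Conclusion

We proved that CPI fails on almost every interior game of an unbalanced structure, and with high probability in two random models. A general convergence guarantee therefore cannot be recovered by assuming generic rewards, or by choosing another fixed non-summable schedule.

The results have limits. Theorems 1 and 2 use unrestricted history-dependent rewards, so they make no claim about a particular benchmark with few states. Theorem 1 gives no numerical lower bound on the gap and does not cover schedules adapted to the game. Theorem 3 allows such schedules, but it needs a full first step and a small exploration budget, and its constants are not explicit. It remains open whether CPI typically fails from the uniform policy in blind games with equal action sets.

## References

K. Badger, J. Huang, and M. Petrik. Convergence of fast policy iteration in Markov games and robust MDPs. arXiv:2508.06661, 2025.

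H. F. Bohnenblust, S. Karlin, and L. S. Shapley. Solutions of discrete, two-person games. In *Contributions to the Theory of Games I*, 1950.

N. Brown, A. Bakhtin, A. Lerer, and Q. Gong. Combining deep reinforcement learning and search for imperfect-information games. *NeurIPS*, 2020.

N. Burch, M. Johanson, and M. Bowling. Solving imperfect information games using decomposition. *AAAI*, 2014.

A. Condon. On algorithms for simple stochastic games. In *Advances in Computational Complexity Theory*, 1993.

A. Delage, O. Buffet, J. S. Dibangoye, and A. Saffidine. HSVI can solve zero-sum partially observable stochastic games. *Dynamic Games and Applications*, 2023.

E. C. Escudie, M. Sabatelli, O. Buffet, and J. S. Dibangoye. ε-Optimally solving two-player zero-sum POSGs. arXiv:2511.11282, 2025.

E. C. Escudie, M. Sabatelli, and J. S. Dibangoye. Conservative policy iteration for zero-sum POSGs. arXiv:2610.36847, 2026.

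S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 93, 2003.

J. Jonasson. On the optimal strategy in a random game. *Electronic Communications in Probability*, 9:132–139, 2004.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

D. Koller, N. Megiddo, and B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior*, 14, 1996.

O. Kubíček, V. Lisý, and T. Sandholm. Test-time reinforcement learning in imperfect information games. arXiv:2608.30635, 2026.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

S. Sokota, R. D'Orazio, C. K. Ling, D. J. Wu, J. Z. Kolter, and N. Brown. Abstracting imperfect information away from two-player zero-sum games. *ICML*, 2023.

J. van der Wal. Discounted Markov games: generalized policy iteration method. *Journal of Optimization Theory and Applications*, 25, 1978.

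J. Warga. Minimizing certain convex functions. *Journal of the SIAM*, 11, 1963.

A. J. Wiggers, F. A. Oliehoek, and D. M. Roijers. Structure in the value function of two-player zero-sum games of incomplete information. *ECAI*, 2016.

## A Proofs

### A.1 Regular games

For a face $F$ of $P$ or $Q$, let $L(F)$ be the direction space of its affine hull, and let $L_t(F)=L(F)\cap\ker W_t$. Since $W_0=1$ on $F$, we have $L_0(F)=L(F)$ and $\dim\operatorname{span}F=\dim F+1$.

Call $M$ *regular* if its bilinear form has rank $\min(\dim X,\dim Y)$ on every product $X\times Y$ of the following kind. The space $X$ is $\operatorname{span}F$ or some $L_t(F)$, for a face $F$ of $P$. The space $Y$ is $\operatorname{span}G$ or some $L_t(G)$, for a face $G$ of $Q$.

The next lemma adapts the classical argument of Bohnenblust et al. (1950).

**Lemma 1.** *Regular games form an open set of full measure. A regular game has a unique saddle point $(p^*,q^*)$. The smallest faces $F\ni p^*$ and $G\ni q^*$ are the sets of best responses to $q^*$ and $p^*$. They have equal dimension, and $M$ is non-singular on $L(F)\times L(G)$.*

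*Proof.* There are finitely many rank conditions, and each fails on a proper algebraic set.

Take any saddle point $(p^*,q^*)$, and let $F'\supseteq F$ and $G'\supseteq G$ be the faces of best responses. The non-zero vector $q^*\in\operatorname{span}G$ satisfies $Mq^*\perp L(F')$. Full rank forces $\dim F'<\dim G+1$. Together with the symmetric inequality, this gives
$$\dim F\le\dim F'\le\dim G\le\dim G'\le\dim F.$$
Hence $F=F'$ and $G=G'$, and the form is non-singular on $L(F)\times L(G)$.

Any maximin plan $p$ is a best response to $q^*$, so it lies in $F$. Also, $q^*$ is a best response to $p$ and lies in the relative interior of $G$, so $M^\top p\perp L(G)$. Non-singularity gives $p=p^*$. The argument for $q^*$ is symmetric. ∎

This proof uses only the conditions with $t=0$. It applies to any two polytopes whose affine hulls avoid the origin.

**Lemma 2.** *Let $E$ be a Borel set of games. Suppose that, for every $M\in E$, the set $\{c:M_c\in E\}$ is null in some neighbourhood of $0$. Then $E$ is null.*

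*Proof.* The families $\{M_c\}_c$ partition the games into parallel affine subspaces. The intersection of $E$ with one such subspace is null near each of its points. It is therefore null, by a countable cover. Fubini's theorem completes the proof. ∎

Regularity, interiority, and rigidity are semialgebraic conditions. Each iterate of CPI is a semialgebraic function of $M$. All sets to which we apply Lemma 2 are therefore Borel.

### A.2 Proof of Proposition 1

Let $M$ be regular and interior, with $F$ and $G$ as in Lemma 1. By non-singularity, there is a unique point $\theta(c)$ in the affine hull of $F$ such that
$$M^\top\theta(c)+c\perp L(G).\tag{3}$$
The map $\theta$ is affine, and $\theta(0)=p^*$.

For small $c$, the point $\theta(c)$ lies in $F$ and has positive weights. It is therefore a best response to $q^*$. The functional in (3) is constant on $G$. By continuity, it remains strictly larger at the vertices of $Q$ outside $G$. Thus $(\theta(c),q^*)$ is a saddle point of the regular game $M_c$. All weights are positive, so the plans determine the policies. This proves part 1.

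For part 2, note that $F$ consists of the plans whose support lies in that of $p^*$. Since the game is interior, $F$ contains the plan of every policy that uses the last equilibrium rule. Hence $W_tF=W_tP$, which has dimension $D^1_t$. It follows that $\dim L_t(F)=\dim F-D^1_t$, and similarly for $G$. Therefore
$$\dim L_t(F)-\dim L_t(G)=D^2_t-D^1_t.\tag{4}$$

In an unbalanced structure, (4) provides a non-zero $d\in L_{T-1}(F)$ with $M^\top d\perp L_{T-1}(G)$. We have
$$L_{T-1}(G)^\perp=L(G)^\perp+\operatorname{im}W_{T-1}^\top.$$
So some $\gamma\in\operatorname{im}W_{T-1}^\top$ satisfies $M^\top d+\gamma\perp L(G)$. Such a vector does not depend on the last action. It is non-zero by non-singularity. Finally, (3) gives $\theta(c+s\gamma)=\theta(c)+sd$. ∎

### A.3 Proof of Proposition 2

Fix a stage $t$ and a policy $\pi^2$. Let $q[\rho]$ be the plan obtained by replacing its stage-$t$ rule by $\rho$. This is linear in $\rho$.

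For $h\in\mathcal H^1_t$, let $\Sigma_h$ be the set of pure continuations of player 1 from $h$. We identify each with the indicator vector of the terminal sequences that extend $h$ and agree with it. Let $w$ be the stage-$t$ weights of player 1. The backup of player 2 in $M_c$ is the linear program
$$\begin{aligned}\text{minimise}\quad&\textstyle\sum_hw(h)v_h+c\cdot q[\rho]\\ \text{subject to}\quad&v_h\ge\sigma^\top Mq[\rho]\quad(h\in\mathcal H^1_t,\ \sigma\in\Sigma_h),\\ &\rho\text{ is a decision rule}.\end{aligned}\tag{5}$$
Its feasible set depends on neither $w$ nor $c$.

Let $\mathcal E$ be the space of directions $(\xi,\zeta)$ for $(\rho,v)$, where $\xi$ sums to zero at each history. Each inequality has a *normal*, which is a linear functional on $\mathcal E$. It equals $\zeta_h-\sigma^\top Mq[\xi]$ for a payoff constraint, and a coordinate of $\xi$ for a non-negativity constraint.

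Call a set of inequalities *short* if it has fewer than $\dim\mathcal E$ elements and contains a payoff constraint for every $h$. Call (5) *degenerate* if its objective, restricted to $\mathcal E$, lies in the span of the normals of a short set.

Let $M$ be regular and interior, and let $\pi^{2*}$ be the equilibrium policy of player 2.

**Step 1: for almost every $c$, the program with data $(W_t\theta(c),c,\pi^{2*})$ is not degenerate.**

Fix a short set, and choose a non-zero $(\xi,\zeta)\in\mathcal E$ annihilated by its normals. This choice does not depend on $c$. We have $\xi\ne0$, since otherwise the payoff constraints would give $\zeta=0$. The weights of $q^*$ are positive, so $q[\xi]\ne0$. Also, $W_tq[\xi]=0$.

If the objective lies in the span of these normals, then $c$ is a zero of the affine function
$$\chi(c)=W_t\theta(c)\cdot\zeta+c\cdot q[\xi].$$
Suppose that $\chi$ is constant. We test it in two kinds of direction.

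- Adding a vector of $L(G)^\perp$ to $c$ does not change $\theta(c)$. Hence $q[\xi]\in L(G)$, and so $q[\xi]\in L_t(G)$.
- For $d\in L_t(F)$, subtracting $M^\top d$ from $c$ adds $d$ to $\theta(c)$ and preserves $W_t\theta(c)$. Hence $d^\top Mq[\xi]=0$.

By (4), $\dim L_t(F)\ge\dim L_t(G)$. Regularity then forces $q[\xi]=0$, a contradiction. The degenerate tilts therefore lie in finitely many hyperplanes.

**Step 2: near non-degenerate data with $w>0$, the solution is unique.**

Suppose instead that a sequence of programs, each with two distinct solutions, converges to the given one. In each program, apply the optimality conditions at the midpoint of the two solutions. The objective is a non-negative combination of the normals of the tight inequalities.

These inequalities are tight at both solutions, so their normals annihilate the difference. By Carathéodory's theorem, fewer than $\dim\mathcal E$ of them suffice. Comparing coefficients of $\zeta_h$ shows that the multipliers of the payoff constraints for $h$ sum to $w(h)>0$. The chosen set is therefore short, and these multipliers are bounded.

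Pass to a subsequence on which the set is constant and these multipliers converge. The normals of the non-negativity constraints are fixed and span a closed subspace. The limiting program is therefore degenerate, a contradiction.

**Step 3: the solution is locally independent of $(w,c)$.**

Fix $\pi^2$ near $\pi^{2*}$, and let $(w,c)$ range over a small ball around the given data. By Step 2, exactly one vertex of the fixed feasible set is optimal at each point of the ball. Each vertex is optimal on a closed subset. These finitely many disjoint closed sets cover a connected ball, so one of them is the whole ball.

Applying the three steps at every stage shows that $M_c$ is rigid for almost every small $c$. Lemma 2, applied to the regular interior games that are not rigid, completes the proof. ∎

### A.4 Proof of Theorem 1

We use the following sensitivity theorem (Schrijver, 1986, Theorem 10.5). For every matrix $A$ there is a constant $K$ with this property. Suppose a linear objective has finite optima over $\{Ax\le b\}$ and $\{Ax\le b'\}$. Then every optimum of the first program lies within $K\|b-b'\|_\infty$ of an optimum of the second. The constant does not depend on the objective.

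**Lemma 3.** *Fix a game. Let $p(x,y)$ be the plan selected by the last backup of player 1, when the stage-$(T-1)$ weights of the two players are $x>0$ and $y>0$. Then $\|p(x,y)-p(x',y)\|_\infty\le K\|x-x'\|_\infty$, with $K$ independent of $y$.*

*Proof.* The backup maximises $\sum_hy(h)v_h$ subject to
$$p\ge0,\qquad W_{T-1}p=x,\qquad v_h\le(M^\top p)(h,b)\quad\text{for all }(h,b).$$
The weights $x$ enter only the right-hand side. The decision rule is obtained by dividing the coordinates of $p$ by positive weights, which preserves lexicographic order.

The feasible set has finitely many vertices. Subtracting $\sum_j\lambda^jp_j$ from the objective, for small $\lambda>0$, therefore makes the lexicographically smallest solution the unique solution. Choose $\lambda$ small enough for both $x$ and $x'$, and apply the sensitivity theorem. ∎

*Proof of Theorem 1.* Let $M$ be regular, interior, and rigid. Take $\mathcal V$ to be a product of relatively open sets, one for each player and stage. Shrink $\mathcal U$ so that Proposition 1 applies on it and the equilibrium of $M_c$ lies in $\mathcal V$ for every $c\in\mathcal U$. Define
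$$\mathcal C=\{c\in\mathcal U:\operatorname{gap}(\pi^k)\to0\text{ in }M_c\}.$$
By Proposition 2 and Lemmas 1 and 2, it suffices to prove that $\mathcal C$ is null.

For $c\in\mathcal C$, the plans converge to the unique saddle point of $M_c$. Its weights are positive, so the policies converge too.

**Player 2 has countably many trajectories.** Fix a stage and the rules of player 2. The set of optimal rules is the projection of a face of the feasible set of (5). The selected rule therefore takes finitely many values as $c$ and $\pi^1$ vary.

The schedule is fixed. By induction, for each $k_0$ the sequence $(\bar\pi^{2,k},\pi^{2,k})_{k\le k_0}$ takes finitely many values as $c$ varies.

For $c\in\mathcal C$, choose $k_0$ such that $\pi^k\in\mathcal V$ for all $k\ge k_0$. Every later backup is evaluated at a profile in $\mathcal V$. By rigidity, the later iterates of player 2 are determined by its iterates up to $k_0$. The trajectories $(\pi^{2,k})_{k\ge0}$, for $c\in\mathcal C$, thus form a countable set.

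**One trajectory serves at most one tilt on each line.** Suppose that $c$ and $c'=c+s\gamma$ lie in $\mathcal C$ and produce the same trajectory of player 2. The last backup of player 1 has the same solutions in $M_c$ and $M_{c'}$, because $\gamma$ does not depend on the last action.

The weights of player 2 coincide in the two runs and are eventually positive. The stage-$(T-1)$ weights of player 1 have the same positive limit in both runs, because $W_{T-1}d=0$. By Lemma 3, the difference between the selected last rules tends to zero.

Let $\Delta_k$ be the difference between the two averaged last rules of player 1. By (2),
$$\|\Delta_{k+1}\|\le(1-\alpha_k)\|\Delta_k\|+\alpha_k\,o(1).$$
Since $\sum_k\alpha_k=\infty$, we obtain $\Delta_k\to0$. The played rules differ by $(1-\epsilon_{k-1})\Delta_k$, so their limits agree.

The two limiting plans now have the same weights and the same last rule. Hence $sd=\theta(c')-\theta(c)=0$, and so $s=0$.

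Every line parallel to $\gamma$ therefore meets $\mathcal C$ in a countable set. By Fubini's theorem, $\mathcal C$ is null. ∎

### A.5 Proof of Proposition 3

Take a small neighbourhood of the game with payoff
$$\mathbf 1\{a_0=b_0\}+\mathbf 1\{a_1=1\}-\mathbf 1\{b_1=1\}.$$
Action 1 is strictly dominant at the last stage. Fixing it leaves an $n\times n$ matrix game close to the identity. This game has a unique equilibrium, which is fully mixed.

From iteration 1 onward, exploration makes the openings fully mixed. The last backups then return action 1, and the last rules converge to it. The objectives of the opening backups consequently converge uniformly to those of the matrix game. Their solutions converge to its equilibrium, and so do the averages in (2). ∎

### A.6 Proof of Theorem 2

Here $M$ is an i.i.d. matrix with $N=n^T$ rows and $N'=m^T$ columns, and $P$ and $Q$ are simplices. Jonasson (2004) proved that square Gaussian games have supports of linear size. The next proof includes a rectangular version for symmetric densities.

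**Lemma 4.** *For $n\le m\le Cn$, a random blind game is interior with probability $1-e^{-\Omega(n)}$.*

*Proof.* Put $B=C^T$. By Lemma 1, the two equilibrium supports almost surely have a common size $\ell$.

Fix candidate supports of size $j$, and condition on their submatrix. It almost surely has a unique equilibrium, with some value $\omega$. If $\omega\le0$, each remaining row earns at most $\omega$ against this equilibrium with probability at most $1/2$, independently. If $\omega>0$, each remaining column pays at least $\omega$ with probability at most $1/2$, independently. The candidates are thus the true supports with probability at most $2^{-(N-j)}$.

For a sufficiently small $\tau=\tau(B)>0$, it follows that
$$\mathbb P(\ell\le\tau N)\le\sum_{j\le\tau N}\binom Nj\binom{N'}j2^{j-N}\le2^{-N}\Big(\frac{2e^2B}{\tau^2}\Big)^{\tau N}\le2^{-N/2}.$$

Given $\ell$, each support is a uniformly random subset, by exchangeability. If $\ell>\tau N$, it misses all extensions of a given history of length $T-1$ with probability at most $e^{-\tau n/B}$. There are at most $2m^{T-1}$ such histories. The game is interior when none is missed. ∎

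Part 1 follows from Lemma 4 and Theorem 1, because $D^1_t=n^t-1$ and $D^2_t=m^t-1$.

For part 2, let $m=n$. For a column $b$, define $g_b\in\mathbb R^n$ as follows. Its coordinate $g_b(a)$ is the payoff against $b$ when player 1 opens with $a$ and then follows its equilibrium policy. Let $\bar g_b$ be the class of $g_b$ in $\mathbb R^n/\mathbb R\mathbf 1$. In an interior game, all openings are best responses, so $\sum_bq^*_b\bar g_b=0$.

**A small certificate.** For almost every interior game, $0$ is not in the affine hull of fewer than $n$ of the points $\bar g_b$. To see this, add a small term $c\cdot p$ to the payoff. By Proposition 1, with the players exchanged, the equilibrium policy of player 1 does not change. All the $\bar g_b$ are translated by the same vector, which is a surjective linear function of $c$. Each affine hull in question has dimension at most $n-2$, so it avoids $0$ for almost every $c$. Now apply Lemma 2, again with the players exchanged.

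Carathéodory's theorem then gives a set $S$ of $n$ columns in the support of $q^*$ such that $0$ lies in the interior of $\operatorname{conv}\{\bar g_b:b\in S\}$.

Whenever the opening of player 1 is fully mixed and such sets exist, choose $S$ uniformly among them. Permuting the columns preserves this event, the law of $M$, and $p^*$. Hence $S$ is conditionally uniform among the sets of $n$ columns. Since $N\ge n^2$, the probability that its columns have $n$ distinct opening actions is
$$\frac{(N/n)^n}{\binom Nn}\le\frac{n!}{n^n}\Big(1-\frac1n\Big)^{-n}=e^{-\Omega(n)}.$$

So, with probability $1-e^{-\Omega(n)}$, the game is regular and interior, and no column of $S$ opens with some action $b^\circ$. By Proposition 2, we may also assume rigidity for both players.

**The fixed points.** Let $c=-\lambda\mathbf 1\{b_0=b^\circ\}$ for small $\lambda>0$, and let $\pi$ be the equilibrium of $M_c$. We show that its rules solve their backups in $M$.

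Every rule of an equilibrium solves its own backup. At stages $t\ge1$, the objectives in $M$ and $M_c$ differ by a constant, so these backups are solved in $M$ too. The opening backup of player 2 does not involve $\pi^1$. It is solved because $\pi^2$ is the equilibrium policy of $M$.

It remains to check the opening of player 1. Let $\omega$ and $\omega_c$ be the values of $M$ and $M_c$. Since $\theta(c)$ is a best response to $q^*$,
$$\omega_c=\omega+c\cdot q^*<\omega.$$
We have $M^\top\theta(c)+c\ge\omega_c\mathbf 1$, with equality on the support of $q^*$. In $M$, the policy $\pi^1$ therefore earns at least $\omega_c$ against every column, and exactly $\omega_c$ against the columns of $S$.

Recompute the $\bar g_b$ using the continuation of $\pi^1$. For small $\lambda$, the convex hull of those with $b\in S$ still contains $0$. Some mixture of these columns thus gives all openings the same payoff, which must be $\omega_c$. No opening can guarantee more, so the current one solves its backup.

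By rigidity, all these solutions are unique for small $\lambda$. The profile is not an equilibrium of $M$, because $\pi^1$ guarantees only $\omega_c<\omega$. It tends to the equilibrium as $\lambda\to0$. ∎

### A.7 Proof of Theorem 3

Represent a distribution on $\{\pm1\}$ by its mean, so that uniform play is $0$. Let $x,y\in[-1,1]$ be the two openings.

Consider one signal, with payoff array $R$. The last rules are vectors $f,g\in[-1,1]^2$, indexed by the player's own opening action. Let $V(x,y)$ be the value of the game in $(f,g)$ with these openings fixed. The last backups return optimal rules of this game, separately for each signal.

Let $\phi_{b_0b_1}(x,f)$ be the expectation of $R$ against the actions $(b_0,b_1)$. It is affine in each of $x$ and $f$, and its slope in $x$ lies in $[-1,1]$.

**Step 1: the expected kink.**

Apply Lemma 1 to the polytopes of plans with $x=y=0$. Almost surely there is a unique saddle point $(f^\circ,g^\circ)$. Moreover, after each $b_0$, the rule $g^\circ$ uses exactly the actions that minimise $\phi_{b_0b_1}(0,f^\circ)$.

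Fix $b_0$. Let $s^-\le s^+$ be the smallest and largest slopes of $\phi_{b_0b_1}(\cdot,f^\circ)$ among these actions. The symmetry $a_0\mapsto-a_0$ gives
$$\mu:=\mathbb Es^+=-\mathbb Es^-\ge0.$$

To see that $\mu>0$, consider the array
$$R=\tfrac14\big(a_1b_1(1+a_0b_0)+a_0b_1\big).$$
At $x=y=0$, its payoff is $f\cdot g/8$. The unique saddle point is $f=g=0$, and $s^\pm=\pm1/4$. Saddle points of nearby arrays are close to this one, so $s^-<s^+$ with positive probability. By symmetry, the same $\mu$ arises for both values of $b_0$ and for both players. We assume $0<\beta<\mu/4$.

**Step 2: averaging keeps the kink near the past openings.**

Let $0<r<1$, and let $\ell,\epsilon\ge0$ and $x$ satisfy
$$\ell+\epsilon/r<x\le r.$$
Consider a rule $f=(1-\epsilon)\sum_j\lambda_jf_j$. Here the $\lambda_j$ are convex weights, and each $f_j$ is optimal at some openings $(x_j,y_j)\in[-\ell,\ell]^2$.

Call $R$ *$r$-good* if, for all such choices and both $b_0$, the function $\min_{b_1}\phi_{b_0b_1}(\cdot,f)$ has

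- right derivative at most $s^-+\mu/4$ at $x$, and
- left derivative at least $s^+-\mu/4$ at $-x$,

and if the corresponding statements hold for player 2. This is a semialgebraic condition on $R$.

We claim that almost every $R$ is $r$-good for all small $r$. As $r\to0$, we have $x\to0$ and $\epsilon<r^2\to0$. By uniqueness, the saddle points at $(x_j,y_j)$ tend uniformly to $(f^\circ,g^\circ)$. Hence $f\to f^\circ$. If $s^-=s^+$, the claim follows by continuity, because actions that do not minimise at $(0,f^\circ)$ do not minimise nearby.

Suppose instead that $\Delta=s^+-s^->0$. Let $\psi$ be the function $\phi_{b_0b_1}$ with slope $s^+$ minus the one with slope $s^-$. For small $r$, every optimal rule of player 2 at $(x_j,y_j)$ mixes after $b_0$. This gives $\psi(x_j,f_j)=0$. Moreover, $\psi(\cdot,f_j)$ has slope at least $\Delta/2$, and $\epsilon\le1/2$. Since $|\psi|\le2$,
$$\psi(x,f)\ge\tfrac\Delta4(x-\ell)-2\epsilon>0$$
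once $r<\Delta/8$. The minimum at $x$ is therefore attained only by the action whose slope tends to $s^-$. The arguments at $-x$ and for player 2 are symmetric. This proves the claim.

**Step 3: the opening backups.**

Fix $r$ such that $R$ is $r$-good with probability at least $1-\mu/8$. For a given $b_0$, define
$$X_z=\begin{cases}s^-_z+\mu/4&\text{if }R_z\text{ is }r\text{-good},\\1&\text{otherwise}.\end{cases}$$
These variables are independent and bounded, with mean at most $-\mu/2$. By Hoeffding's inequality, their average is at most $-\mu/4$, except with probability $e^{-\Omega(Z)}$. We require the corresponding event for both players, both opposing opening actions, and both sides of $0$. This gives eight events.

The opening backup of player 1 maximises
$$\min_{b_0}\Big[\beta x+\frac1Z\sum_z\min_{b_1}\phi^z_{b_0b_1}(x,f_z)\Big].$$
Suppose each $f_z$ has the form in Step 2, with $\ell+\epsilon/r<r$. Each bracket is concave and has right derivative at most $\beta-\mu/4<0$ on $(\ell+\epsilon/r,r]$. Both brackets, and hence their minimum, are strictly decreasing on $[\ell+\epsilon/r,1]$. Likewise, they are strictly increasing on $[-1,-\ell-\epsilon/r]$.

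Every solution therefore has absolute value at most $\ell+\epsilon/r$. The same holds for player 2, for whom $\beta a_0$ only adds a constant to each bracket.

**Step 4: the openings barely move.**

Let $\delta<r^2/2$, and put
$$\ell_k=\frac1r\sum_{j<k}\alpha_j\epsilon_j\le\frac\delta r.$$
We show by induction that all averaged and played openings up to iteration $k$ lie in $[-\ell_k,\ell_k]$. This holds for $k=0$.

Iteration $k$ updates the last rules first. Since $\alpha_0=1$, the updated rules have the form in Step 2, with $\ell=\ell_k$ and $\epsilon=\epsilon_k$. We also have $\ell_k+\epsilon_k/r\le2\delta/r<r$. By Step 3, each new averaged opening has absolute value at most
$$(1-\alpha_k)\ell_k+\alpha_k(\ell_k+\epsilon_k/r)=\ell_{k+1}.$$
Uniform exploration can only decrease this absolute value. All openings, and all their averages, therefore remain in $[-\delta/r,\delta/r]$.

**Step 5: such openings are exploitable.**

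The function $V(\cdot,0)$ is a minimum over $g$ of functions that are affine in $x$ and continuous in $g$. At $x=0$, the minimiser is almost surely unique, so $V(\cdot,0)$ is differentiable there. It is also 1-Lipschitz. By dominated convergence, $\mathbb EV(\cdot,0)$ is differentiable at $0$. This function is even, so its derivative at $0$ vanishes. Hence some $x^\circ>0$ satisfies
$$\nu:=\beta x^\circ+\mathbb EV(x^\circ,0)-\mathbb EV(0,0)>0.$$

Define $\Phi(x,y)=\beta x+Z^{-1}\sum_zV_z(x,y)$. A ninth application of Hoeffding's inequality gives $\Phi(x^\circ,0)-\Phi(0,0)\ge\nu/2$, except with probability $e^{-\Omega(Z)}$.

Consider any profile $\pi$ with openings $(x,y)$. Against $\pi^2$, player 1 can earn at least $\Phi(x^\circ,y)$. Against $\pi^1$, player 2 can hold the payoff to at most $\Phi(x,y)$. The function $\Phi$ is 2-Lipschitz in $x$ and 1-Lipschitz in $y$. Therefore
$$\operatorname{gap}(\pi)\ge\nu/2-2|x|-2|y|.$$

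Choose $\delta\le r\nu/16$ as well. By Step 4, every iterate and every average of iterates has gap at least $\nu/4$. The nine events depend only on the game. Taking $\kappa$ smaller than $\nu/4$ and the nine Hoeffding exponents completes the proof. ∎
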